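# Two Pursuers with a Positive Capture Radius Stop Any Number of Equally Fast Evaders on a Long Football Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the football differential game between $N$ pursuers and $M$ evaders of equal speed, with no assignment of pursuers to evaders. The field is a half-strip of width $w$, the capture radius is $r$, and a pursuer stays in play after a capture. The evaders start upfield of the pursuers, at distances between $L$ and $2L$ from the goal line, and they win if one of them reaches it. With point capture, $N$ pursuers stop only $N$ evaders. We show that for every $r>0$ two pursuers stop any number of evaders, provided that $L$ is large enough. For $M\ge5$ and $r\le w/32$ we determine the critical length up to absolute constant factors: it is $M(w^3/r^2)\ln(w/r)$. For these radii one pursuer loses to two evaders at every length. We also bound the critical length for larger teams.

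## I. Introduction

The first question about a pursuit-evasion conflict is which side can force a win. Isaacs [2] called this the game of kind, and football was one of his examples. Garcia, Casbeer, and Pachter [1] obtained the Barrier surface of the football game with two pursuers and one evader, for equal speeds and for faster pursuers; see also [3]. For one evader and any number of pursuers that are no slower, the game is now known to be decided by the evader's dominance region, also with positive capture radii [4], [5].

Much less is known about several evaders. The closing remark of [1] observes that the Barrier surface found there fails once a pursuer attends to more than one evader, and it regards the unrestricted game as intractable. The usual remedy is to assign disjoint groups of pursuers to individual evaders [3], [5]–[8]. One assignment certifies that at most $N$ evaders are stopped. Successive captures by one pursuer are considered in [9], [10], and groups of equally fast players with point capture and no goal line in [11].

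In this paper we address the unrestricted game, on the field of [1], when all players have the same speed. An evader that gets past a pursuer can then never be overtaken by it, so one might expect a large enough team of evaders always to score. This is true for point capture. On a long enough field it is false for every positive capture radius. When the evaders start upfield of the pursuers, at a distance of order $L$ from the goal line, we prove the following.

1. If $r=0$, the pursuers win exactly when $M\le N$. If $N=1$ and $r\le w/16$, two evaders win. Neither statement depends on $L$.
2. If $N=2$, $M\ge5$, and $0<r\le w/32$, the winner changes when $L$ is of order $M(w^3/r^2)\ln(w/r)$. This is the main result. Its lower bound holds against all pursuer strategies.
3. If $N\ge2$, $M>2N$, and $0<r\le w/(16N)$, the critical length is still linear in $M$. The exponent of $w/r$ is at least $1$, is at most $4/3$ for five pursuers (up to a logarithm), and tends to $1$ as the team grows.

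The pursuers win by dividing roles. One of them zigzags toward the goal line and slows every evader slightly. The other makes the captures, and the slowdown lets it catch up with the play after each one. Unlike [1], we locate the Barrier surface only up to constant factors in $L$.

Several ingredients are classical. The zigzag is a retreating crossover patrol in the sense of Koopman [12]; see [13] for recent work on corridor patrols. The trap used by larger teams is Pshenichnyi's parallel pursuit [14]. The capturing pursuer uses a variant of the lion's radial strategy, and evasion by successive straight runs goes back to Besicovitch [15]. Logarithms of the capture radius appear in the lion and man game in [16]. The statement for $r=0$ is elementary and in the spirit of [11]; it is included for contrast.

Section II formulates the game. Section III treats point capture and one pursuer. Section IV gives the pursuers' strategy and bounds for all teams of two or more. Section V proves the matching lower bound for two pursuers, and Section VI concludes.

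## II. The Multi-Evader Football DG

The field is $\Omega=[0,w]\times[0,\infty)$, and the goal line is its side $y=0$. There are $N$ pursuers and $M$ evaders. Each player has simple motion in $\Omega$ with
$$\dot x^2+\dot y^2\le1 .$$
To *run* is to move at unit speed, and *down* means straight toward the goal line. Teammates do not obstruct each other.

An evader is captured, and removed, when its distance to some pursuer is at most $r$. The pursuer continues to play. The evaders win if one of them *scores*, that is, reaches the goal line uncaptured. Otherwise the pursuers win. This includes endless play, which is unavoidable because an evader can run up forever.

Let $\mathcal R_p$ and $\mathcal R_e$ be the sets of states from which the pursuers, respectively the evaders, have a non-anticipative strategy that wins against every motion of the opponents. For $L\ge10w$ we consider the set of initial states
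$$\mathcal S(L)=\{\,L\le y\le2L\ \text{ for every evader},\quad y\le L-10w\ \text{ for every pursuer}\,\}.$$
The abscissae are arbitrary. We say that the *critical length lies between $A$ and $B$* if $\mathcal S(L)\subset\mathcal R_e$ for $L\le A$ and $\mathcal S(L)\subset\mathcal R_p$ for $L\ge B$.

Define the **lag** of a player by
$$s(t)=y(t)+t .$$
It is the time at which the player would reach the goal line by running down. The lag never decreases. It is constant while the player runs down, and it grows at rate $2$ while the player runs up. At any instant, differences of lags are differences of heights.

The speed bound gives $\dot x^2\le2\dot s$. By the Cauchy–Schwarz inequality, if a player covers a total horizontal distance $a$ in time $\tau$ while its lag grows by at most $\sigma$, then
$$a^2\le2\sigma\tau. \tag{1}$$

For $r>0$, an evader is *free* if the lag of every pursuer exceeds its own by at least $2r$. A free evader scores by running down, and it is understood to do so in Theorems 1 and 3.

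All our evader strategies have the same *opening*. During the first $w$ time units each evader moves horizontally to a prescribed abscissa. It then runs up until it has a prescribed lag, at least $z_*=2L+w<3L$, and turns down. Until it turns, it is at least $9w$ above every pursuer. In particular, all evaders can reach the common lag $z_*$ while they are all at least $9w$ above the pursuers.

## III. Point Capture and One Pursuer

We begin with two cases in which a long field does not help the pursuers.

**Theorem 1.** *Let $L\ge10w$.*

*(a) If $r=0$, then $\mathcal S(L)\subset\mathcal R_p$ for $M\le N$ and $\mathcal S(L)\subset\mathcal R_e$ for $M>N$.*

*(b) If $N=1$, $M\ge2$, and $0<r\le w/16$, then $\mathcal S(L)\subset\mathcal R_e$.*

Part (b) uses a *leapfrog strategy* for two evaders against a pursuer $P$, which is needed again in Section V. Let the abscissae of the evaders differ by $a$. One evader is *exposed*, initially the one nearer to $P$. A *switch* occurs when $P$ comes within $a/3$ of the other evader, which then becomes the exposed one. The unexposed evader runs down. The exposed evader runs up until it is at least $4r$ above its partner, and then runs down.

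**Lemma 1.** *Let $r>0$. Suppose that initially the two lags differ by at most $\Delta$ and both evaders are at distance at least $d$ from $P$, where $d\le a/3$ and $d^2>3r\Delta+25r^2$. As long as $P$ is less than $2r$ above the lower evader, it captures neither. After $n$ switches the larger lag has grown by at most $4r(n+1)$. Between consecutive switches $P$ moves horizontally by at least $a/3$.*

*Proof.* The last two claims follow directly from the rule. The unexposed evader is at distance at least $a/3>r$ from $P$. An exposed evader that has finished running up is more than $2r$ above $P$.

The two lags always differ by at most $\max(\Delta,4r)$, so an upward run lasts at most $\Delta/2+4r$. When it starts, $P$ is at distance at least $d$ and is less than $2r$ higher. Capture after time $\tau$ would require $d^2-4r\tau+\tau^2\le(\tau+r)^2$. This gives $d^2\le6r\tau+r^2\le3r\Delta+25r^2$, a contradiction. $\square$

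*Proof of Theorem 1.* (a) Let $M\le N$ and give each evader its own pursuer. The pursuer follows the nearest-point projection onto $\Omega$ of the evader's mirror image in the bisector of their initial positions. Every point of the goal line is initially strictly closer to the pursuer. The evader must therefore meet the bisector before it scores, and it is captured there.

If $M>N$, the evaders open to distinct abscissae and a common lag, and keep running down. By (1) with $\sigma=0$, no pursuer captures two of them.

(b) Two evaders open to opposite sidelines and a common lag, and then play leapfrog. Lemma 1 applies with $a=w$, $d=w/3$, and $\Delta=0$. Unless one becomes free, neither is captured. In time $\tau$ their lags grow by at most $4r(2+3\tau/w)\le8r+3\tau/4$, so their heights $s-t$ reach zero. $\square$

## IV. Two or More Pursuers

For $0<r\le w$ and an integer $k\ge0$, define
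$$D=w\Big(1+\ln\frac wr\Big),\qquad T_k=\frac{w^2}{r}\Big(\frac Dr\Big)^{1/(2^{k+1}-1)}. \tag{2}$$
Note that $w\le D\le w^2/r\le T_k$.

**Theorem 2.** *Let $0<r\le w$ and $L\ge10w$.*

*(a) If $N\ge3k+2$ and $L\ge420\,MT_k$, then $\mathcal S(L)\subset\mathcal R_p$.*

*(b) If $r\le w/(16N)$ and $L\le\big\lfloor\frac{M}{2N+1}\big\rfloor\frac{w^2}{128N^2r}$, then $\mathcal S(L)\subset\mathcal R_e$.*

*Proof of (a).* We let the pursuers move in the whole plane. Projecting their paths onto $\Omega$ increases neither their speeds nor their distances to the evaders.

Write $T=T_k$ and $\rho_j=r\,(Tr/w^2)^{2^j-1}$. Then
$$r=\rho_0\le\dots\le\rho_{k+1}=D,\qquad w^2\rho_{j+1}/\rho_j^2=T. \tag{3}$$
Also $\rho_k\le w$, because $\rho_k^2=w^2D/T$.

*1) Formation.* One pursuer is the *hunter*. Another forms *unit* $0$ and is located at a point $Q_0$. For $1\le j\le k$, unit $j$ consists of three pursuers at the vertices of an equilateral triangle with center $Q_j$ and circumradius $4\rho_j$. For two pursuers, $k=0$ and there are no triangles.

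The pursuers maintain a line $y=b(t)$, with lag $z=b+t$, such that
$$\text{every uncaptured evader has lag at least } z. \tag{4}$$
At first $z=L$. The hunter goes to the midline $x=w/2$ with lag $z+w/2$, and every $Q_j$ is placed on a sideline with lag $z$. To do this, each pursuer moves horizontally by at most $5w$, runs up to the required lag, and then runs down. The formation is complete at time $L/2+7w$, when $b=L/2-7w$.

The line and the pursuers now stand still until an evader touches the line. This evader becomes the *target*, and a *play* begins. Let $z_0$ be the value of $z$ at that moment. During a play $z$ is constant, apart from the upward jumps described below, and pursuers with no other task run down. After a play, the line and the pursuers stand still again.

*2) Sweeps.* Between sweeps each $Q_j$ is on a sideline and has lag at least $z$. Unit $j$ is *ready* if this lag equals $z$. Unit $0$ will always be ready. The ready unit of largest index $j$ makes the next sweep: $Q_j$ runs straight to the opposite sideline so as to arrive with lag $z+\rho_j$. This takes time $(w^2+\rho_j^2)/(2\rho_j)\le w^2/\rho_j$.

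The sweep is *clean* if $j=0$, or if no evader comes within $\rho_j$ of $Q_j$. Consider an evader that survives a clean sweep. At some moment it has the same abscissa as $Q_j$, and then their lags differ by more than $\rho_j$. The lag of $Q_j$ is in $[z,z+\rho_j]$, so by (4) the evader's lag exceeds $z+\rho_j$.

After a clean sweep we may therefore increase $z$ by $\rho_j$. Units whose lag is now less than $z$ run up to lag $z$, which takes at most $\rho_j/2$. In all, a clean sweep takes at most $\frac32w^2/\rho_j$.

Suppose instead that $j\ge1$ and an evader $E$ comes within $\rho_j$ of $Q_j$. The first time this happens, the sweep is *interrupted* and the unit traps $E$. Let $\mathbf e_i$ be the unit vectors from $E$ to the three pursuers at that moment, and let $\mathbf v(t)$ be the velocity of $E$. The pursuers follow
$$P_i=E+d_i\mathbf e_i,\qquad \dot d_i=-2\max(\mathbf v\cdot\mathbf e_i,0)-(1-|\mathbf v|).$$
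The vector $\mathbf v-2\max(\mathbf v\cdot\mathbf e_i,0)\mathbf e_i$ has length $|\mathbf v|$, so $|\dot P_i|\le1$.

Initially $d_i\le5\rho_j$, and the triangle contains the disk of radius $\rho_j$ about $E$. Hence $\max_i\mathbf v\cdot\mathbf e_i\ge|\mathbf v|/5$ and $\sum_i\dot d_i\le-2/5$. It follows that $E$ is captured within time $38\rho_j$.

The three pursuers retrace their paths. Exactly $76\rho_j$ after the interruption they resume the run to the sideline, and they arrive with $Q_j$ at lag $z+77\rho_j$. An interrupted sweep leaves $z$ unchanged, removes an evader, and takes at most $77w^2/\rho_j\le77T$.

Sweeps continue until $z\ge z_0+D$.

*3) The hunter.* Let the target have position $(x,y)$ and lag $s$. Put $\xi=x-w/2$ and $\delta=\exp(-(s-z_0)/w)$. From the start of the play the hunter follows
$$x_H=\frac w2+(1-\delta)\xi,\qquad y_H=y+\frac{\delta w}{2}. \tag{5}$$
At the start $\delta=1$, so (5) agrees with the hunter's position. Differentiating gives
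$$(\dot x_H,\dot y_H)=(1-\delta)(\dot x,\dot y)+\delta\Big(\frac{\dot s\,\xi}{w},\ \frac{\dot s}{2}-1\Big).$$
Since $|\xi|\le w/2$ and $0\le\dot s\le2$, the last vector has length at most $\dot s/2+(1-\dot s/2)=1$. Thus (5) is admissible.

The hunter is within $\delta w$ of the target. The target is therefore captured before its lag exceeds $z_0+w\ln(w/r)=z_0+D-w$. By (4), this has happened by the end of the sweeps. After the capture the hunter runs down, with lag between $z_0+w/2$ and $z_0+D-w/2$.

When the sweeps end, $z_0+D\le z\le z_0+D+w$. The hunter moves horizontally to the midline and runs up to lag $z+w/2$. This takes at most $w/2+(D+w)/2\le\frac32T$, and it ends the play.

*4) Ground conceded.* There are at most $M$ plays and at most $M$ interrupted sweeps. The total duration of the plays has four parts.

- Interrupted sweeps take at most $77MT$.
- Unit $k$ makes at most $2D/\rho_k$ clean sweeps per play. By (3), these take at most $3MT$.
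- A unit $j<k$ sweeps only while unit $j+1$ is not ready. After an interruption, the lag of $Q_{j+1}$ exceeds $z$ by $77\rho_{j+1}$. This excess is constant between plays, and each clean sweep of unit $j$ reduces it by $\rho_j$ until it vanishes. So each interruption accounts for at most $78\rho_{j+1}/\rho_j$ such sweeps. By (3), all of them take at most $117MT$.
- The hunter's returns take at most $\frac32MT$.

The line descends only during plays, and at unit speed. Hence $b\ge L/2-7w-199MT\ge4w$ at all times. By (4), no evader scores.

*Proof of (b).* Let $J=\lfloor M/(2N+1)\rfloor$ and $a=w/(2N)\ge8r$. The evaders open into $J$ rows with lags $z_*+3ri$, $0\le i<J$, and keep running down. Each row has an evader at each of the abscissae $0,a,\dots,w$.

Suppose that all are captured. In each row there are at least $N+1$ pairs of consecutive captures by one pursuer. Between two such captures the pursuer moves horizontally by at least $a-2r\ge3a/4$, while its lag stays within $r$ of the lag of the row. By (1), this takes at least $9a^2/(64r)$.

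For a given pursuer these time intervals do not overlap, and all of them end before time $z_*+3rJ$. Averaging over the pursuers,
$$\frac{9Ja^2}{64r}<z_*+3rJ\le3L+\frac{3Ja^2}{64r}.$$
Thus $L>Ja^2/(32r)$, contrary to the assumption. $\square$

**Corollary 1.** *Let $N\ge2$, $M>2N$, $0<r\le w/(16N)$, and $k=\lfloor(N-2)/3\rfloor$. The critical length lies between $Mw^2/(640N^3r)$ and $420MT_k$. If $k\ge\log_2\log_2(D/r)$, the upper bound is at most $840Mw^2/r$.* $\square$

*Remark.* As in [1], the pursuers need not know the evaders' current headings. Positions sampled every $r/2$ time units suffice. Replace each evader by a ghost that follows the linear interpolation of its samples with a delay of one period, freezing the samples when the evader is captured. The ghost has speed at most $1$ and stays within $r/2$ of the evader. Playing the strategy with radius $r/2$ against the ghosts wins the actual game, and it multiplies the required length by at most $7$.

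## V. Exactly Two Pursuers

For $N=2$, the bounds of Theorem 2 differ by a factor of order $(w/r)\ln(w/r)$. We now show that the upper bound has the right order.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $N=2$, $M\ge5$, $0<r\le w/32$, $L\ge10w$, and*
$$L^*=M\,\frac{w^3}{r^2}\,\ln\frac wr .$$
*Then $\mathcal S(L)\subset\mathcal R_p$ if $L\ge600L^*$, and $\mathcal S(L)\subset\mathcal R_e$ if $L\le cL^*$.*

The evaders attack three at a time. We show that none of the three can be captured until one pursuer has dropped a distance of order $w\ln(w/r)$ behind two of them. These two then play leapfrog against the other pursuer. Their lags grow at a rate of order $r^2/w^2$ at most, so they advance a long way before the first pursuer can return.

The next lemma supplies the headings used for dodging.

**Lemma 2.** *Let $\theta=1/2000$, and let $\mathbf u,\mathbf v$ be unit vectors.*

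*(a) There is a unit vector $\mathbf n$ with $\mathbf n\cdot\mathbf u\ge\theta$ and $1+n_y\ge\theta^2/2$ such that either (i) $\mathbf n\cdot\mathbf v\ge\theta$, or (ii) $\mathbf n\cdot\mathbf v\ge-7\theta$ and $n_y\ge-\theta$.*

*(b) Let $0<\alpha\le1/4$, and call one of the two horizontal directions inward. There is a unit vector $\mathbf n$ with $\mathbf n\cdot\mathbf u\ge\alpha/5$ that either has inward component in $[\alpha/4,\alpha]$, or has outward component $\alpha$ and $n_y>0$.*

*Proof.* (a) Suppose $|\mathbf u+\mathbf v|\ge6\theta$. The unit vector along $\mathbf u+\mathbf v$ has inner product at least $3\theta$ with both $\mathbf u$ and $\mathbf v$. Every unit vector $\mathbf n$ within $2\theta$ of it has both inner products at least $\theta$. One such $\mathbf n$ is at distance at least $\theta$ from $(0,-1)$, which means that $1+n_y\ge\theta^2/2$.

Otherwise take $\mathbf n=\theta\mathbf u+\sqrt{1-\theta^2}\,\mathbf p$, where $\mathbf p$ is a unit vector orthogonal to $\mathbf u$ with $p_y\ge0$. Then $n_y\ge-\theta$ and $\mathbf n\cdot\mathbf v=\mathbf n\cdot(\mathbf u+\mathbf v)-\theta\ge-7\theta$.

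(b) If $|u_y|\ge\alpha/2$, give $\mathbf n$ inward component $\alpha/4$ and a vertical component with the sign of $u_y$. Then $\mathbf n\cdot\mathbf u\ge0.99\alpha/2-\alpha/4$. Otherwise $|u_x|\ge0.99$, and $\mathbf n=(\alpha\operatorname{sgn}u_x,\sqrt{1-\alpha^2})$ gives $\mathbf n\cdot\mathbf u\ge0.99\alpha-\alpha/2$. $\square$

*Proof of Theorem 3.* The first claim is Theorem 2(a) with $k=0$. For any fixed $\varepsilon>0$, Theorem 2(b) gives the second claim when $r\ge\varepsilon w$. We may therefore assume that $r/w$ is below a sufficiently small absolute constant. Set
$$K=\frac{1760}{\theta^2},\quad \beta=\frac1{4K},\quad \kappa=\frac{\beta\theta^2}{24},\quad R=\frac{\kappa w}{240},\quad \lambda=KR,\quad \Lambda=\frac{\kappa\lambda}{1152}\ln\frac wr .$$
Both $R$ and $\lambda$ are fixed multiples of $w$, with $110R<\lambda<w/1000$. For small $r/w$ we have $2r\le R$ and $\Lambda\ge2w$.

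Let $\ell(t)\le h(t)$ be the lags of the two pursuers. We describe the strategy and suppose, for a contradiction, that no evader scores. In particular, no evader is ever free.

*1) Reserves and rounds.* The three *axes* are the lines $x=w/10$, $x=w/2$, and $x=9w/10$. The opening places $\lfloor M/3\rfloor$ *reserves* on each axis, all with a common lag $Z$.

Time is then divided into periods of length $w$. The reserves run up throughout a period if $Z<h+4w$ at its start, and down otherwise. Thus $Z\ge h+2w$ always, so the reserves are safe. Since $Z$ increases only while $Z<h+6w$,
$$Z(t')\le\max\{Z(t),\,h(t')+6w\}\qquad(t'\ge t). \tag{6}$$
The same rule defines $Z$ after the reserves are used up.

There are $\lfloor M/3\rfloor$ consecutive *rounds*. Each activates one reserve from each axis and has two stages. Fix a round, and let $z_0$ be the value of $Z$ at its start.

*2) The first stage.* Let $m(t)$ be the median of the lags of the three active evaders. The first stage lasts until $h-m=\Lambda$.

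Consider an active evader $E$ with lag $s$ and horizontal offset $\xi$ from its axis. Put
$$\mu=2\lambda-|\xi|,\qquad \Psi=\lambda^2/\mu .$$
The function $\Psi$ takes its minimum $\lambda/2$ on the axis. The evader has four modes and starts in the first.

- *Advance.* On the axis, run down. When $m-s$ reaches $20R$, climb.
- *Climb.* On the axis, run up. When $m-s$ falls to $10R$, advance.
- *Return.* Run obliquely downward, with horizontal component $\beta$ toward the axis. On the axis, advance if $m-s<20R$, and climb otherwise.
- *Dodge.* The other three modes are interrupted as soon as a pursuer is within distance $R$. That pursuer becomes *marked*, and $E$ makes the straight run described next.

The heading and the duration of a dodge are fixed at its start. The duration is $\Psi/4$. Let $\mathbf u$ and $\mathbf v$ be the unit vectors pointing to $E$ from the marked and the unmarked pursuer. If $|\xi|<\lambda$, the dodge is *central* and its heading is given by Lemma 2(a). Otherwise it is *outer*, and its heading is given by Lemma 2(b) with $\alpha=\mu^2/(4\lambda^2)$, where inward means toward the axis.

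A completed dodge is followed by another with the same marked pursuer. A dodge is broken off as soon as the marked pursuer is at distance $2R$. The evader then starts a return, which is interrupted at once if the other pursuer is within $R$.

A pursuer stays marked for at least $R/2$, a completed dodge lasts at least $\lambda/8$, and a completed climb lasts at least $5R$. Hence switching times do not accumulate.

Steps 3–5 concern the first stage, up to and including the first capture of an active evader. They show that no such capture occurs.

*3) An evader that is not advancing gains lag.* In a central dodge $\mu$ stays above $3\lambda/4$, so $\dot\Psi\le2$, while $\dot s\ge\theta^2/2$. In an outer dodge $\mu$ changes by at most $1/16$ of its starting value. An outward one therefore has $\dot\Psi\le2$ and $\dot s\ge1$, and an inward one has $\dot\Psi\le-\frac1{16}(\frac{16}{17})^2\le-\frac1{20}$. In particular, $|\xi|<2\lambda$ always. A return has $\dot\Psi\le-\beta/4$. A climb has $\dot\Psi=0$ and $\dot s=2$.

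In all these cases
$$\dot\Psi\le2,\qquad 6\dot s/\theta^2-\dot\Psi\ge\beta/4 .$$
An *excursion* is a maximal time interval in which the evader is not advancing. It starts on the axis, where $\Psi$ is least. Let $\tau$ be the time elapsed in the current excursion and $g$ the lag gained in it. Integration gives
$$g\ge\kappa\tau,\qquad \Psi\le\lambda/2+2\tau. \tag{7}$$

*4) The median lag grows slowly.* We prove that, for $t_0\le t_1$,
$$m(t_1)-m(t_0)\le30R+\tfrac{\kappa}{2}(t_1-t_0). \tag{8}$$

A return always follows a dodge, and it gains at most $(2\lambda/\beta)\beta^2=R/2$ in lag. This has two consequences.

First, every active evader has lag at most $\max\{z_0,h+3R\}$. Indeed, a dodging evader has lag at most $h+2R$, and a climbing evader never has the largest lag.

Second, an evader whose lag passes through $[z-R,z]$ without a climb dodges at some point of that passage. At that moment a pursuer is within $2R$ of it and has lag in $[z-3R,z+2R]$. We say that this pursuer *visits* the evader *at level $z$*. Visits by one pursuer to two different evaders are at least $2w/5-4\lambda-4R\ge w/4$ apart in time.

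Take $z$ with $m(t_0)+15R\le z\le m(t_1)$ and $h(t_0)\notin[z-12R,z+2R]$. We claim that during $[t_0,t_1]$ one pursuer visits two different evaders while its lag is in $[z-7R,z+2R]$.

Let $t^*$ be the first time at which $m=z$. Before $t^*$, a climbing evader has lag at most $z-10R$, so climbs play no part at the levels used below. There are two cases.

- *Case $h(t_0)<z-12R$.* All three evaders have lag below $z-9R$ at $t_0$. Two of them reach $z$ by $t^*$ and are visited at level $z$. If one pursuer makes both visits, the claim holds. Otherwise $\ell(t^*)\ge z-3R$. As no evader is free, all three then have lag at least $z-4R$ at $t^*$. All three were visited at level $z-4R$, two of them by the same pursuer.
- *Case $h(t_0)>z+2R$.* After $t_0$, only the lower pursuer can make visits at levels up to $z$. Two evaders have lag at most $z-15R$ at $t_0$, and one of them reaches $z$ by $t^*$. It is visited at level $z$, so $\ell(t^*)\ge z-3R$. The other is not free, so it has reached $z-4R$ and was visited at that level.

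This proves the claim. Apply it to $z=m(t_0)+15Ri$ for $1\le i\le n$, where $n=\lfloor(m(t_1)-m(t_0))/(15R)\rfloor$. The condition on $h(t_0)$ excludes at most one value. The lag intervals $[z-7R,z+2R]$ are disjoint, and some pursuer spends at least $w/4$ in each of the remaining ones. Hence $(n-1)w/4\le2(t_1-t_0)$. Since $120R/w=\kappa/2$, this gives (8).

At the start of an excursion $m\le s+20R$. Combining (7) and (8), throughout the excursion
$$s-m\ge g/2-50R. \tag{9}$$
In particular, every active evader always has lag at least $m-50R$.

*5) There is no capture in the first stage.* Outside dodges both pursuers are at distance at least $R$. During a run with heading $\mathbf n$, the quantity $(E-P)\cdot\mathbf n$ is nondecreasing for every pursuer $P$, and it is a lower bound for $|E-P|$.

We first show that the unmarked pursuer stays at distance at least $\theta R$. If $g\ge110R$, then (9) gives $s\ge m+5R\ge\ell+4R$, since no evader is free. The lower pursuer is then at distance at least $4R$, so it is the unmarked one.

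If $g<110R$, the central dodges of this excursion have lasted less than $220R/\theta^2=\lambda/8$ in total. So all its dodges have been central, and none has been completed. The current dodge therefore began with the unmarked pursuer at a distance $\delta\ge R$. In case (i) of Lemma 2(a), the distance stays at least $\theta\delta$. In case (ii), if it falls to $\theta\delta$ after time $\tau'$, then
$$\delta^2-14\theta\delta\tau'+\tau'^2\le(\tau'+\theta\delta)^2 .$$
This gives $\tau'\ge(1-\theta^2)\delta/(16\theta)>124R$. Then $g\ge(1-\theta)\tau'>110R$, a contradiction.

It follows that a pursuer is at distance at least $\theta R$ when it becomes marked. During a dodge its distance stays at least $\varphi$ times the starting distance, where $\varphi=\theta$ for a central dodge and $\varphi=\lambda^2/(20\Psi^2)$ for an outer one. Here $\Psi$ is evaluated at the start of the dodge. In both cases $\varphi\ge\exp(-16\Psi/\lambda)$.

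A completed dodge lasts $\Psi/4$, so the factors of the completed dodges have product at least $\exp(-64\tau/\lambda)$. By (7), the factor of the current dodge is at least $\exp(-8-32\tau/\lambda)$.

While the evader dodges, $s\le h+2R\le m+\Lambda+2R$. By (9), $g\le2\Lambda+104R\le3\Lambda$. By (7), $\tau\le3\Lambda/\kappa$, and so $96\tau/\lambda\le\frac14\ln(w/r)$. Thus, throughout the first stage, both pursuers are at distance at least
$$d=e^{-8}\,\theta R\,(r/w)^{1/4} \tag{10}$$
from every active evader. For small $r/w$ we have $d^2>150rR+25r^2$, and in particular there is no capture.

The stage has a finite duration $\tau_1$. Otherwise (8) would make the median height $m-t$ reach zero.

*6) The second stage.* Let $m_0$ be the median lag at the end of the first stage. Call $H$ the pursuer whose lag is then $m_0+\Lambda$, and call the other pursuer $P$. The two active evaders of smallest lag play leapfrog against $P$, and the third is abandoned. Let $X(t)$ be the growth of the larger of their lags, which starts at $m_0$. The stage ends when $H$ is only $w$ above the higher of the two. They are then abandoned as well.

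During this stage $H$ captures neither evader. Since neither is free, $P$ is less than $2r$ above the lower one. By (9) and (10), Lemma 1 applies with $\Delta=50R$ and $w/4\le a\le w$. Hence $P$ captures neither.

Consider a time at which $X\ge w$, and let $n$ switches have occurred. Lemma 1 gives $n-1\ge X/(4r)-2\ge X/(8r)$. Between the first and the last switch, $P$ covers a horizontal distance of at least $Xw/(96r)$. Meanwhile its lag stays in $[m_0-50R-w/3,\ m_0+X+2r]$, an interval of length at most $2X$. By (1), the time elapsed in the stage is at least
$$\frac{Xw^2}{(200r)^2}. \tag{11}$$
For small $r/w$ this exceeds $2X$. So the stage has a finite duration $\tau_2$, for otherwise the two evaders would score. At its end $h=m_0+X+w$. Since $h$ never decreases, $X\ge\Lambda-w\ge\Lambda/2\ge w$.

*7) Ground gained.* By (8), $m_0\le z_0+w+\tau_1$. By (6), the round ends with $Z\le z_0+\tau_1+X+8w$. Using (11), the height $Z-t$ decreases over the round by at least
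$$\tau_2-X-8w\ \ge\ X\Big(\frac{w^2}{(200r)^2}-9\Big)\ \ge\ \frac{\Lambda w^2}{(400r)^2}.$$
This height is less than $3L$ after the opening. It is positive at the end of the last round, because two uncaptured evaders are then below it. Therefore
$$3L>\Big\lfloor\frac M3\Big\rfloor\frac{\Lambda w^2}{(400r)^2}.$$
Since $\Lambda$ is a fixed multiple of $w\ln(w/r)$, this contradicts $L\le cL^*$ for a small enough absolute constant $c$. $\square$

**Corollary 2.** *Let $0<r\le w/32$, $L\ge10w$, and $A=Lr^2/\big(w^3\ln(w/r)\big)$. From every state in $\mathcal S(L)$, two pursuers win if $M\le A/600$ and lose if $M\ge\max\{5,A/c\}$.* $\square$

*Remark.* By Theorem 2(a) with $k=1$, five pursuers need a length of order at most $Mw(w/r)^{4/3}\ln^{1/3}(w/r)$. Theorem 3 thus shows that extra pursuers change the exponent of the critical length. The constant $c$ given by the proof is very small, and no attempt was made to optimize it.

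## VI. Conclusions

The football game of kind was analyzed for many equally fast evaders that start upfield of the pursuers, without assignments. With point capture the outcome depends only on the sizes of the teams. With any positive capture radius, two cooperating pursuers can trade ground for captures, and on a long enough field they stop any number of evaders. For $r\le w/32$ and $M\ge5$, the length they need is of order $M(w^3/r^2)\ln(w/r)$, and no strategy improves this by more than a constant factor. The exact Barrier surface, and the exact exponent for each fixed team of three or more pursuers, remain open.
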